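# Non-parametric Regression with Gaussian Random Field Designs: Minimax Rates from Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric regression on an arbitrary set of $n$ sites. The design is a function of a Gaussian random field, and the covariance matrix of the errors has bounded norm. Neither mixing nor stationarity is assumed. Suppose that the correlations of the field are dominated by a correlation matrix $R$ with non-negative entries and that the design has uniform marginals on $[0,1]^d$. The pointwise minimax risk over these designs and an $r$-Hölder ball is then of exact order $\mathbb E\min_k\{U_{(k)}^{2r/d}+1/k\}$, where the $U_{(k)}$ are the order statistics of the Gaussian copula of $R$. The integrated risk is the same up to a logarithm. On a lattice, a non-increasing bound on the correlations guarantees Stone's rate if and only if it is $O(1/\log k)$ at distance $k$. We also treat a given Gaussian design with i.i.d. components and correlations of any sign. If the smallest eigenvalue of its correlation matrix is $n^{-o(1)}$, we determine the integrated minimax risk up to a factor $n^{o(1)}$.

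*MSC.* Primary: 62G08, 62C20; Secondary: 60G15, 60G60, 60G70.

## 1. Introduction

Let $V$ be a set of $n$ sites, for instance the nodes of a graph. We observe
$$Y(s)=m(X(s))+\varsigma(X(s))\,\varepsilon(s),\qquad s\in V,\tag{1.1}$$
where all $X(s)\in\mathbb R^d$ have the same law $\mu$ and $|\varsigma|\le1$. The errors are centred and independent of $X$, and their covariance matrix has operator norm at most $\sigma^2$, where $\sigma\ge 1$. We ask how much is lost through the dependence within the design.

For i.i.d. data, the optimal rates are due to Stone (1982), and the distribution-free theory is presented in Györfi et al. (2002). Krebs (2018) carries this theory over to exponentially mixing fields on $\mathbb Z^N$. For a sieve of dimension $K$, he gives the estimation error $K(\log n)^{N+2}/n$ under $\beta$-mixing and $K(\log n)/n^{1/(2N)}$ under $\alpha$-mixing. His motivating applications are Gaussian Markov random fields on irregular graphs, which the lattice theorems do not cover. His benchmark for optimality is the i.i.d. rate.

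Long memory in time series regression is treated by Yang (2001), Mielniczuk and Wu (2004) and Kulik and Lorek (2011). Recent work with dependent designs includes Caron Parte, Dedecker and Michel (2026) and Gao, Hou and Lin (2026). Spokoiny (1998) and Delattre and Gaïffas (2011) obtain random rates which depend on the realized design. To our knowledge, no earlier result determines the minimax risk as a function of a general correlation structure of the design.

We obtain such a result for designs generated by Gaussian fields. The risk is governed by the extreme values of the field, and it can be of i.i.d. order even when averages of the field converge only logarithmically. The results are as follows.

- For designs with uniform marginals whose correlations are dominated by a non-negative correlation matrix, Theorem 2.4 gives the pointwise minimax risk up to constants and the integrated risk up to a logarithm. The optimal estimator does not use the graph or the correlations.
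- For such designs with arbitrary marginals, the i.i.d. upper bounds for Hölder classes and Haar sieves hold with $1/n$ replaced by the probability that a fresh Gaussian variable exceeds the whole dominating field (Theorems 2.5 and 3.1).
- For a given Gaussian design with correlations of any sign, an eigenvalue condition yields the integrated risk up to a factor $n^{o(1)}$. It also yields a bound for truncated least squares on every linear sieve (Theorems 2.6 and 3.2).

The starting point is the Gaussian rearrangement inequality of Neeman (2014), which builds on Borell (1985) and Isaksson and Mossel (2012). We extend it slightly and turn it into a counting inequality for design points. Non-Gaussian mixing fields in general and long-range dependent errors are outside our scope.

Section 2 contains the notation and the minimax theorems. Section 3 deals with wavelet sieves and Section 4 with examples. The proofs are in Section 5. Appendix A proves the rearrangement inequality and Appendix B verifies the examples.

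## 2. Regression Estimation for Gaussian Designs

### 2.1. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and $\|\cdot\|_2$ for the operator norm. The standard normal distribution function is $\Phi$ and its density is $\varphi$. Set $S_X(A)=\#\{s:X(s)\in A\}$.

Fix $r>0$, let $\ell$ be the largest integer strictly below $r$, and put
$$\beta=2r/d,\qquad \gamma=2r/(2r+d).$$
The Hölder ball $\mathcal H$ consists of the functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by 1 and whose derivatives of order $\ell$ are $(r-\ell)$-Hölder with constant 1. The domain is $[0,1]^d$, except under Condition 2.2, where it is $\mathbb R^d$. Unless stated otherwise, the constants $c,C>0$ depend only on $r$, $d$ and $\sigma$.

A correlation matrix $R$ on $V$ is called *admissible* if its entries are non-negative. It may be singular.

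**Condition 2.1.** $R$ is admissible. The design is $X(s)=g_s(Z(s))$, where the $g_s$ are measurable and all $X(s)$ have the same law $\mu$. The field $Z$ is jointly Gaussian, $Z(s)\sim\mathcal N(0,I_D)$ for some $D\ge1$, and
$$\|\operatorname{Cov}(Z(s),Z(t))\|_2\le R(s,t),\qquad s,t\in V.$$

Only pairs of sites are restricted, and $D$ and the links $g_s$ are arbitrary. The second condition describes a single design and allows negative correlations.

**Condition 2.2.** We have $n\ge3$, and $R$ is any correlation matrix whose eigenvalues are at least $\tau^2$, where $1/n\le\tau\le1$. The $d$ components of $X$ are independent with law $\mathcal N(0,R)$.

Let $\xi\sim\mathcal N(0,R)$ and $U(s)=\Phi(\xi(s))$, with order statistics $U_{(1)}\le\dots\le U_{(n)}$. Define
$$S(a)=\#\{s:U(s)\le a\},\qquad v(a)=\mathbb E\frac1{1+S(a)},\qquad p=\mathbb E\,U_{(1)},$$
$$\Lambda=\min_{1\le k\le n}\Big\{U_{(k)}^{\beta}+\frac1k\Big\}.$$
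For an independent standard normal variable $\xi'$, let $\mathrm{rk}=1+\#\{s:\xi(s)<\xi'\}$ be its rank. Then $p=\mathbb P(\mathrm{rk}=1)$. For independent sites the rank is uniform and $p=1/(n+1)$.

### 2.2. The Estimation Procedure

We use the minimax linear estimator given the design, see Sacks and Ylvisaker (1978) and Donoho (1994):
$$\hat m(x)=\sum_{s}w_s(x)Y(s),\qquad w(x)=\operatorname*{arg\,min}_{w\in\mathbb R^V}\Big\{\sup_{f\in\mathcal H}\Big|f(x)-\sum_sw_sf(X(s))\Big|^2+|w|^2\Big\}.\tag{2.1}$$
The criterion is continuous in $(w,x,X)$ and strongly convex in $w$. Hence the minimizer is unique and continuous in $(x,X)$. The estimator uses $r$, but none of $R$, $\mu$ and $g_s$.

### 2.3. Rates of Convergence

The first result says that, among all sets of a given mass, a half-line of the dominating field is the hardest to hit.

**Theorem 2.3.** *Assume Condition 2.1. Let $w:\mathbb R^d\to[0,1]$ be measurable and $a=\int w\,d\mu$. For $0<z\le1$,*
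$$\mathbb E\,z^{\sum_sw(X(s))}\le\mathbb E\,z^{S(a)}\le\mathbb P\big(U_{(1)}>(1-z)a\big).\tag{2.2}$$
*Consequently,*
$$\mathbb E\frac{a}{1+\sum_sw(X(s))}\le a\,v(a)\le p.\tag{2.3}$$

For independent sites and an indicator $w$, (2.3) is the binomial inequality in Lemma 4.1 of Györfi et al. (2002), with the same constant.

Consider the risks
$$\mathcal R(x_0)=\inf_{\check m}\sup\mathbb E|\check m(x_0)-m(x_0)|^2,\qquad \mathcal R_2=\inf_{\check m}\sup\mathbb E\int|\check m-m|^2d\mu .$$
The suprema run over $m\in\mathcal H$, over the errors allowed in (1.1), and over all designs which satisfy Condition 2.1 with $\mu$ uniform on $[0,1]^d$. The following is our main result.

**Theorem 2.4.** *For every admissible $R$ and every $x_0\in[0,1]^d$,*
$$c\,\mathbb E\Lambda\le\mathcal R(x_0)\le C\,\mathbb E\Lambda,\tag{2.4}$$
$$\frac{c\,\mathbb E\Lambda}{2\log(4/\mathbb E\Lambda)}\le c\,\sup_{y>0}y\,\mathbb P(\Lambda\ge y)\le\mathcal R_2\le C\,\mathbb E\Lambda.\tag{2.5}$$
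*The estimator (2.1) attains the upper bounds. The lower bounds hold already for i.i.d. standard normal errors, $\varsigma=1$ and a known least favourable design law.*

The constants do not depend on $n$ or $R$. For $d=1$ and $x_0=0$, the least favourable design is the Gaussian copula $X=U$ itself, the type of design used in the univariate simulation of Krebs (2018). The least favourable design in (2.5) uses many latent components. We do not know the exact logarithmic factor in (2.5) for general $R$.

The next bound needs no assumption on $\mu$.

**Theorem 2.5.** *Assume Condition 2.1 with an arbitrary law $\mu$ on $[0,1]^d$, and let $m\in\mathcal H$. The estimator (2.1) satisfies*
$$\mathbb E\int|\hat m-m|^2d\mu\le C\,p^{\gamma}.$$
*Moreover, $\mathbb E\Lambda\le3p^\gamma$. With $M=\mathbb E\max_s\xi(s)$, we have $p\le e^{-M^2/4}$ and $\mathcal R_2\ge c\,\Phi(-M-2)^\beta$.*

Thus, along a sequence of admissible matrices, the minimax risk tends to zero if and only if the expected maximum diverges.

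We now fix the design. From here on, $\Gamma$ denotes a factor of the form
$$\Gamma=\exp\Big(C\sqrt{\log n\cdot\log(\tau^{-1}\log n)}\Big),$$
where $C$ may change from line to line. If $\tau=n^{-o(1)}$, then $\Gamma=n^{o(1)}$.

**Theorem 2.6.** *For the design of Condition 2.2,*
$$\Gamma^{-1}\,\mathbb E[\mathrm{rk}^{-\gamma}]\le\inf_{\check m}\sup\mathbb E\int_{\mathbb R^d}|\check m-m|^2d\mu\le\Gamma\,\mathbb E[\mathrm{rk}^{-\gamma}],$$
*where the supremum runs over $m\in\mathcal H$ and the errors. The estimator (2.1) attains the upper bound.*

## 3. Linear Wavelet Regression with Gaussian Designs

We turn to the estimator of Krebs (2018). Let $|m|\le1$ and let $\mathcal F$ be a linear space of measurable functions of dimension $K\ge1$. Let $\tilde m$ be a measurable least-squares fit in $\mathcal F$, truncated to $[-1,1]$. Put $\delta_{\mathcal F}=\inf_{f\in\mathcal F}\sup_x|f(x)-m(x)|$.

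The Haar sieve of level $j$ consists of the functions which are constant on the $K=2^{jd}$ dyadic cubes of $[0,1]^d$. On cubes without data we set $\tilde m=0$.

**Theorem 3.1.** *Let $\mathcal F$ be the Haar sieve of level $j\ge1$. Assume Condition 2.1 with an arbitrary $\mu$ on $[0,1]^d$. Then*
$$\mathbb E\int|\tilde m-m|^2d\mu\le4\delta_{\mathcal F}^2+4\sigma^2\Delta_K,\qquad \Delta_K:=K\max_{0\le a\le1/K}a\,v(a)\le Kp.$$
*For every admissible $R$, there is such a design for which every estimator has maximal risk at least $c\Delta_K$ over $\{m\in\mathcal F:|m|\le1\}$, with i.i.d. standard normal errors.*

Under Condition 2.2 we can treat all sieves, including Daubechies and non-isotropic wavelets.

**Theorem 3.2.** *Assume Condition 2.2. For every linear sieve of dimension $K$,*
$$\mathbb E\int|\tilde m-m|^2d\mu\le\Gamma\,\mathbb E\min\Big\{1,\frac{K+n\delta_{\mathcal F}^2}{\mathrm{rk}}\Big\}.$$
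*For every $K$, there is a sieve of dimension $K$ for which every estimator has maximal risk at least $\Gamma^{-1}\mathbb E\min\{1,K/\mathrm{rk}\}$ over $\{m\in\mathcal F:|m|\le1\}$, with i.i.d. standard normal errors.*

As the sieve is arbitrary, the upper bound also covers the designs $g(X(s))$ for every measurable $g$. We do not claim that its dependence on $\delta_{\mathcal F}$ is optimal.

## 4. Examples of Application

Let $H$ be the adjacency matrix of a graph on $V$, with largest eigenvalue $h_{\max}$. For $0\le\eta<1/h_{\max}$, let $R_\eta$ be the correlation matrix of the conditional autoregression with covariance $(I-\eta H)^{-1}$. The Neumann series shows that $R_\eta$ is admissible. So Condition 2.1 applies on every graph, however close $\eta$ is to the critical value.

Condition 2.2 covers interactions of both signs. Suppose that a Gaussian Markov field has unit variances and conditional variances at least $\tau_c^2$, and that its graph splits into $\chi$ concliques. By the Cauchy–Schwarz inequality, its precision matrix is at most $\chi$ times its diagonal part. Hence its covariance matrix has eigenvalues at least $\tau_c^2/\chi$.

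In the examples, constants may depend on the stated parameters.

**Example 4.1 (The exact decay condition on a lattice).** Let $V=\{1,\dots,L\}^N$ and let $\varrho:\mathbb N_+\to[0,1]$ be non-increasing. Consider all designs as in Condition 2.1 with the bound $\varrho(\|s-t\|_\infty)$ in place of $R(s,t)$ for $s\neq t$. As $L\to\infty$, the minimax risk is $O(n^{-\gamma})$ if and only if
$$\sup_k\varrho(k)\log k<\infty.\tag{4.1}$$
This holds for the pointwise and integrated risks with uniform marginals, and for the integrated risk with arbitrary marginals on $[0,1]^d$.

The borderline (4.1) is the one known from extreme value theory, see Berman (1964) and Mittal and Ylvisaker (1975). In particular, Stone's rate holds for the critical autoregression $\eta=1/(2N)$ with $N\ge3$, whose correlations are $O(k^{2-N})$.

**Example 4.2 (The critical planar autoregression).** On the same lattice, let $R$ be admissible and log-correlated, that is, for a fixed $A$,
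$$\Big|R(s,t)\log L-\log\frac{L}{1\vee\|s-t\|_\infty}\Big|\le A.$$
By the standard Green function estimate, this includes the planar autoregression with $\eta=1/4$ on a square of side $2L$, observed on the central square of side $L$. Then
$$p\asymp\frac{\log n}n,\qquad \Delta_K\asymp\frac{K\log n}{n}\quad\text{for }K\le n/\log n.$$
So criticality costs exactly one logarithm in the worst-case risk of the Haar sieve. The Hölder risks are $O((\log n/n)^\gamma)$.

**Example 4.3 (A hub).** Let $R(s,t)=\rho\in(0,1)$ for $s\ne t$, as for the leaves of a star. The risks in Theorem 2.4 equal $n^{-\kappa+o(1)}$ with
$$\kappa=\frac{2\gamma(1-\rho)}{1+\sqrt{1-4\gamma^2\rho(1-\rho)}}.$$
The risk in Theorem 2.6 equals $n^{-\min\{\gamma,(1-\rho)/(1+\rho)\}+o(1)}$. Both rates are polynomial, although the empirical distribution of the Gaussian field does not converge to its marginal law.

## 5. Proofs of the Results in Section 2 and Section 3

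**Proof of Theorem 2.3.** By convexity, $z^w\le1-(1-z)w$ for $w\in[0,1]$. Let $I\subseteq V$ contain each site independently with probability $1-z$, independently of all other variables. Proposition A.1 and the symmetry of $\xi$ give
$$\mathbb E\,z^{\sum w(X(s))}\le\mathbb E\prod_{s\in I}\big(1-w(X(s))\big)\le\mathbb P\big(U(s)>a\text{ for all }s\in I\big)=\mathbb E\,z^{S(a)}.$$
The second inequality in (2.2) is Proposition A.1 with $Z=\xi$ and $f_s=1-(1-z)\mathbf 1\{\Phi(\cdot)\le a\}$. Integration over $z\in(0,1)$ yields (2.3). ∎

Put $h_j=2^{-jr}$ and
$$\omega(x)=\sup\Big\{f(x):f\in\mathcal H,\ \sum_sf(X(s))^2\le1\Big\}.$$
Let $q$ be the dimension of the space of polynomials of degree at most $\ell$. Choose $q$ unisolvent points in $(0,1)^d$. By continuity, there are small cubes $A_1,\dots,A_q\subset(0,1)^d$ around them, of a common volume $c_0$, such that
$$\sup_{[0,1]^d}|P|\le C\max_l|P(y_l)|$$
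for all such polynomials $P$ and all choices $y_l\in A_l$.

Let $A_{j,l}(x)$ be the rescaled copies of the $A_l$ in a cube of side $2^{-j}$ which contains $x$. On $[0,1]^d$ we use the dyadic cube, and on $\mathbb R^d$ we use $x+[0,2^{-j}]^d$.

**Lemma 5.1.** *For $m\in\mathcal H$, we have $\mathbb E[|\hat m(x)-m(x)|^2\mid X]\le\sigma^2\omega(x)^2$ and*
$$\omega(x)^2\le C\sum_{j\ge0}\sum_{l=1}^qh_j^2\exp\big(-h_j^2S_X(A_{j,l}(x))\big).\tag{5.1}$$

*Proof.* The conditional risk is at most $\sigma^2$ times the minimum in (2.1). Write $f(X)=(f(X(s)))_s$. The set $\{(f(x),f(X)):f\in\mathcal H\}$ is compact, convex and symmetric. By the minimax theorem,
$$\inf_w\Big\{\sup_{f}|f(x)-\langle w,f(X)\rangle|+|w|\Big\}=\sup_{f,\,|u|\le1}\inf_w\big\{f(x)-\langle w,f(X)-u\rangle\big\}=\omega(x).$$
This proves the first claim.

Suppose that each $A_{j,l}(x)$ contains at least $h_j^{-2}$ design points, and let $f$ be as in the definition of $\omega$. Then each of these sets contains a point where $|f|\le h_j$. On the cube of side $2^{-j}$, the function $f$ is within $Ch_j$ of its Taylor polynomial. Hence $\omega(x)\le C_1h_j$ for a constant $C_1\ge1$.

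Since $\omega\le1$, we have $\omega^2\le C\sum_jh_j^2\mathbf 1\{\omega>C_1h_j\}$. Now (5.1) follows from $\mathbf 1\{k<h^{-2}\}\le e^{1-h^2k}$. ∎

In all lower bounds, $\varsigma=1$ and the errors are i.i.d. standard normal. We use the following fact.

(T) *If $\theta$ is a uniform random sign and we observe $\mathcal N(\theta u,I)$ with $|u|\le1$, then every estimator of $\theta$ has mean squared error at least $\Phi(-1)$.*

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ which equals 1 on $\{\|x\|_\infty\le1/4\}$ and has support in $\{\|x\|_\infty<1/2\}$. The next lemma is Assouad's argument.

**Lemma 5.2.** *Let $Q_i$ be disjoint cubes in the domain with sides in $[\delta/e,\delta]$, where $\delta\le1$. Let $Q_i'$ be the concentric cubes of half the side, and put $h=\delta^r$. Every estimator has maximal integrated risk over $\mathcal H$ at least*
$$c\,h^2\sum_i\mu(Q_i')\,\mathbb P\big(S_X(Q_i)\le h^{-2}\big).$$

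*Proof.* Let $\psi_i$ be $\psi$ rescaled to $Q_i$ and let the $\theta_i$ be independent uniform signs. For a small $c_1\le1$, the function $m=c_1h\sum_i\theta_i\psi_i$ lies in $\mathcal H$. Projecting an estimator on $\psi_i$ in $L^2(\mu)$ gives an estimator $\check\theta_i$, and the loss on $Q_i$ is at least $c_1^2h^2\mu(Q_i')(\check\theta_i-\theta_i)^2$. Condition on $X$ and on the other signs, and apply (T) when $S_X(Q_i)\le h^{-2}$. ∎

We also need a labelling of the sites. Let $Ka\le1$ and let $U_1,\dots,U_K$ be independent copies of $U$. The *label* of $s$ is the first $i$ with $U_i(s)\le a$, or 0 if there is none. Label $i\ge1$ has probability
$$\pi_i=a(1-a)^{i-1}\in[a/e,a],$$
and the number of sites with this label is stochastically at most $S(a)$.

Given its label, draw $X(s)$ from a prescribed law by means of one more standard normal coordinate, independent across sites. Every such design satisfies Condition 2.1.

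**Proof of Theorem 2.4.** By the definition of $\Lambda$, we have $\Lambda\le2$ and, for $0<a\le1$,
$$S(a)\le a^{-\beta}\ \Rightarrow\ \Lambda\ge a^\beta,\qquad S(a)>a^{-\beta}\ \Rightarrow\ \Lambda<2a^\beta.\tag{5.2}$$

*Upper bounds.* The set $A_{j,l}(x)$ has mass $a_j=c_02^{-jd}$, so $a_j^\beta=c_0^\beta h_j^2$. By (5.1) and (2.2),
$$\mathbb E\,\omega(x)^2\le C\,\mathbb E\sum_jh_j^2e^{-h_j^2S(a_j)}.$$
The terms with $a_j^\beta<\Lambda$ sum to at most $C\Lambda$. Let $k$ attain the minimum in $\Lambda$. If $a_j^\beta\ge\Lambda$, then $a_j\ge U_{(k)}$ and so $S(a_j)\ge k\ge1/\Lambda$. These terms sum to at most $\sum_jh_j^2e^{-h_j^2/\Lambda}\le C\Lambda$. The bound is uniform in $x$, which proves both upper bounds.

*Pointwise lower bound.* Let $F(t)$ be the volume of $\{x\in[0,1]^d:\|x-x_0\|_\infty\le t\}$, so that $F(t)\le(2t)^d$. Use an additional independent coordinate at each site to draw $X(s)$ from the uniform law conditioned on $F(\|X(s)-x_0\|_\infty)=U(s)$. This design has uniform marginals and satisfies Condition 2.1.

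With independent uniform signs $\theta_j$, put
$$m(x)=c_1\sum_{j\ge0}\theta_jh_j\,\psi\big(2^j(x-x_0)\big).$$
The derivatives of the summands live on disjoint annuli. Hence
$$|\partial^\alpha(m-m(x_0))(x)|\le Cc_1\|x-x_0\|_\infty^{r-|\alpha|}$$
for all multi-indices of order $|\alpha|\le\ell+1$. This gives $m\in\mathcal H$ for small $c_1$: use the mean value theorem if $\|x-y\|_\infty\le\|x-x_0\|_\infty/2$, and the bound of order $\ell$ otherwise.

The $j$-th summand is non-zero at no more than $S(2^{-jd})$ design points. Given $X$, let $J$ be the first $j$ with $h_j^2S(2^{-jd})\le1$. Then $\Lambda\le Ch_J^2$, by (5.2) at level $J-1$ if $J\ge1$ and by $\Lambda\le2$ if $J=0$. Reveal all signs except $\theta_J$. By (T), the conditional Bayes risk for $m(x_0)$ is at least $ch_J^2$. Taking expectations proves (2.4).

*Integrated lower bound.* Let $0<y\le2$, $a^\beta=y/2$ and $K=\lfloor a^{-1/d}\rfloor^d$, so that $2^{-d}\le Ka\le1$. Divide $[0,1]^d$ into $K$ congruent cubes and place a cube $Q_i$ of volume $\pi_i$ in the $i$-th one. Let $X(s)$ be uniform on $Q_i$ if $s$ has label $i\ge1$, and uniform on the remainder if it has label 0. Then $\mu$ is uniform. Lemma 5.2 with $\delta=a^{1/d}$ and (5.2) give
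$$\mathcal R_2\ge c\,a^\beta\,\mathbb P\big(S(a)\le a^{-\beta}\big)\ge c\,y\,\mathbb P(\Lambda\ge y).$$
Finally, split $\mathbb E\Lambda=\int_0^2\mathbb P(\Lambda\ge y)\,dy$ at $\mathbb E\Lambda/2$. This gives the first inequality in (2.5). ∎

**Proof of Theorem 2.5.** Fix $j$ and a dyadic cube $Q$ of side $2^{-j}$ with $b=\mu(Q)>0$. After removing a null set from $Q$, every polynomial of degree at most $\ell$ which vanishes $\mu$-a.e. on $Q$ vanishes on all of $Q$. Let $\phi$ be the vector formed by an orthonormal basis of these polynomials in $L^2(\mu|_Q)$. Then $\int_Q|\phi|^2d\mu\le q$.

Let $(\vartheta_i)$ be a net of the unit sphere with mesh $1/(2\sqrt q)$ and at most $C$ elements. On $Q$, define
$$u_i=\Big(|\langle\vartheta_i,\phi\rangle|-\frac{|\phi|}{2\sqrt q}\Big)_+,\qquad \bar u_i=u_i\,\mathbf 1\{u_i\ge1/(4\sqrt b)\}.$$
The triangle inequality gives $\int_Q u_i^2d\mu\ge1/4$, so $\int_Q\bar u_i^2d\mu\ge3/16$. Put $M_i=\sup_Q\bar u_i^2$ and $w_i=\mathbf 1_Q\bar u_i^2/M_i$. Then $a_i=\int w_i\,d\mu\ge3/(16M_i)$.

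Let $f$ be as in the definition of $\omega$. Choose a polynomial $P$ with $|f-P|\le e_j:=Ch_j$ on $Q$, and let $t$ be its norm in $L^2(\mu|_Q)$. For some $i$, we have $|P|\ge t\bar u_i$ on $Q$.

Suppose that $t\ge8e_j\sqrt b$. Then $|P|\ge2e_j$ wherever $\bar u_i>0$, and so $|f|\ge t\bar u_i/2$. The constraints $|f|\le1$ and $\sum_sf(X(s))^2\le1$ now yield
$$t^2M_i\Big(1+\sum_sw_i(X(s))\Big)\le8.$$
In either case,
$$t^2\le64\,b\,e_j^2+43\sum_i\frac{a_i}{1+\sum_sw_i(X(s))}.$$
The right-hand side does not depend on $f$, and $|f(x)|\le e_j+t|\phi(x)|$ on $Q$. By (2.3),
$$\mathbb E\int_Q\omega^2d\mu\le C(bh_j^2+p).$$
Summing over $Q$ gives $C(h_j^2+2^{jd}p)$. Choose $2^j\asymp p^{-1/(2r+d)}$ and apply Lemma 5.1.

Next, $\Lambda\le a^\beta+2/(1+S(a))$ for every $a$. With $a=p^{1-\gamma}$, (2.3) gives $\mathbb E\Lambda\le3p^\gamma$.

The variable $\max\xi-\xi'$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector and has mean $M$. So $p=\mathbb P(\max\xi<\xi')\le e^{-M^2/4}$. Gaussian concentration also gives $\mathbb P(U_{(1)}\ge\Phi(-M-2))\ge1/2$. Since $\Lambda\ge U_{(1)}^\beta$, the last claim follows from (2.5). ∎

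We prepare the proofs under Condition 2.2. Put $\tau_0=\min\{\tau,(\log n)^{-1/2}\}$ and write
$$X(s)=W(s)+\tau_0\zeta(s).$$
Here the $\zeta(s)$ are i.i.d. $\mathcal N(0,I_d)$, and $W$ is independent of $\zeta$ and has independent $\mathcal N(0,R-\tau_0^2I)$ components. Let $X'\sim\mu$ be independent. We take $\xi$ and $\xi'$ to be the first components of $X$ and $X'$, and set
$$T=\mathrm{rk}-1,\qquad T_z=\#\{s:\|W(s)-X'-z\|_\infty\le\tau_0\}.$$

Let $B(x)$ be the half-open unit lattice cube which contains $x$. Call a unit lattice cube *central* if it meets the ball of radius $C_2\sqrt{\log n}$ around the origin. For large $C_2$, the other cubes have total mass at most $c_2/(n+1)$, with $c_2$ as small as we please. There are at most $\Gamma$ central cubes, and on each of them the density of $\mu$ varies by a factor of at most $\Gamma$.

The next lemma removes the sign restriction. It uses that subtracting $X'$ from the field makes all correlations non-negative.

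**Lemma 5.3.** *(a) For $t\ge0$ and $\|z\|_\infty\le1$, we have $\mathbb Ee^{-tT_z}\le\Gamma(\mathbb Ee^{-tT}+1/n)$.*

*(b) If $G:\{0,\dots,n\}\to[1/(n+1),1]$ is non-increasing, then $\mathbb EG(T)\le\Gamma\,\mathbb EG\big(S_X(B(X'))\big)$.*

*Proof.* For $g:\mathbb R\to[0,1]$ and $b\in\mathbb R$, truncating the Gaussian likelihood ratio gives
$$\mathbb Eg(\xi'+b)\le e^{b^2/2+|b|\sqrt{2\log(n+1)}}\,\mathbb Eg(\xi')+\frac1{n+1}.\tag{5.3}$$

(a) The vectors $Z(s)=(W(s)-X')/\sqrt{2-\tau_0^2}$ are standard normal. For $s\ne t$, their cross-covariance is $(1+R(s,t))(2-\tau_0^2)^{-1}I_d$, a non-negative multiple of the identity. So Condition 2.1 holds for $Z$, with its first component $Z_1$ as the dominating field.

The variable $T_z$ counts the visits of $Z$ to a set of mass $a\ge c\tau_0^d$. By (2.2), its Laplace transform is at most that of $\#\{s:Z_1(s)\le\Phi^{-1}(a)\}$. With probability at least $1-1/n$, all $\tau_0\zeta_1(s)$ are at least $-2$. On this event, the last count is at least $\#\{s:\xi(s)<\xi'-b\}$ with $b=2+C\sqrt{\log(2/\tau_0)}$. Now apply (5.3).

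(b) We have $S_X(B(X'))\le\#\{s:\xi(s)<\xi'+1\}$. Apply (5.3) with $b=-1$ and absorb the last term by $G\ge1/(n+1)$. ∎

**Proof of Theorem 2.6.** Let $z$ be the centre of the cube $2^{-j}A_l$. Given $(W,X')$, the $X(s)$ are independent, and each site counted in $T_z$ falls into $A_{j,l}(X')$ with probability at least $c2^{-jd}$. Since $h_j^22^{-jd}=h_j^{2/\gamma}$,
$$\mathbb E\exp\big(-h_j^2S_X(A_{j,l}(X'))\big)\le\mathbb E\exp\big(-ch_j^{2/\gamma}T_z\big).$$
Lemmas 5.1 and 5.3(a) bound the risk by
$$\Gamma\sum_jh_j^2\Big(\mathbb Ee^{-ch_j^{2/\gamma}T}+\frac1n\Big)\le\Gamma\,\mathbb E(1+T)^{-\gamma}.$$

For the lower bound, apply Lemma 5.2 to the dyadic subcubes of side $2^{-j}$ of the central cubes. If a unit cube contains at most $h_j^{-2/\gamma}/2$ design points, then at least half of its subcubes contain at most $h_j^{-2}$. Hence the minimax risk is at least
$$\Gamma^{-1}h_j^2\Big[\mathbb P\big(S_X(B(X'))\le h_j^{-2/\gamma}/2\big)-\frac{c_2}{n+1}\Big].$$
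Average over $j=0,\dots,J$, where $J\le C\log n$ is the first index with $h_J^{-2/\gamma}\ge2n$. For $0\le k\le n$,
$$\sum_{j\le J}h_j^2\mathbf 1\{k\le h_j^{-2/\gamma}/2\}\ge c(1+k)^{-\gamma}.$$
For small $c_2$, the risk is therefore at least $\Gamma^{-1}\mathbb E(1+S_X(B(X')))^{-\gamma}$. Lemma 5.3(b) completes the proof. ∎

The remaining lower bounds use the van Trees inequality (Gill and Levit 1995). Under the prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$, the Bayes risk from $k$ independent $\mathcal N(\theta,1)$ observations is at least $1/(k+\pi^2)$.

**Proof of Theorem 3.1.** On a cube $Q$ with data, the cell average has conditional bias at most $2\delta_{\mathcal F}$ and conditional variance at most $\sigma^2/S_X(Q)$. Truncation does not increase the loss. On an empty cube, the loss is at most 1. By (2.3), the risk is at most
$$4\delta_{\mathcal F}^2+2\sigma^2\sum_Q\mu(Q)\,v(\mu(Q)).$$
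The cubes with $\mu(Q)\le1/K$ contribute at most $\Delta_K$ to the sum. The others contribute at most $v(1/K)\le\Delta_K$.

For the lower bound, let $a$ attain the maximum in $\Delta_K$. Use the labels $0,\dots,K-1$ and send each label to its own cube. With independent van Trees priors, the Bayes risk is at least
$$(K-1)\frac ae\,\mathbb E\frac1{S(a)+\pi^2}\ge c\Delta_K.\qquad∎$$

**Proof of Theorem 3.2.** Let $\mathcal G$ be the class of differences between the truncated elements of $\mathcal F$ and $m$. We use a consequence of Theorems 9.4, 9.5 and 11.2 of Györfi et al. (2002), derived in the proof of their Theorem 11.3. If $\|\cdot\|_k$ is the empirical $L^2$-norm of $k$ i.i.d. points with law $\nu$, then
$$\mathbb E\sup_{g\in\mathcal G}\big(\|g\|_{L^2(\nu)}-2\|g\|_k\big)_+^2\le CK(1+\log k)/k.\tag{5.4}$$
Put $K'=K+n\delta_{\mathcal F}^2$. Least squares is an orthogonal projection of rank at most $K$. Hence
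$$\mathbb E\Big[\sum_s(\tilde m-m)^2(X(s))\,\Big|\,X\Big]\le\sigma^2K'.\tag{5.5}$$

Write the law of $\zeta(s)$ as a mixture in which the uniform law on $[-2,2]^d$ has weight $c$, and mark the sites which use this component. Let $Q$ be a cube of the grid with mesh $\tau_0$. Let $I_Q$ be the set of marked sites with $X(s)\in Q\subseteq W(s)+\tau_0[-2,2]^d$.

Given $W$ and $I_Q$, the design points of these sites are i.i.d. uniform on $Q$. The auxiliary variables are independent of the errors. So (5.4), (5.5) and $|\tilde m-m|\le2$ give
$$\mathbb E\,\tau_0^{-d}\int_Q|\tilde m-m|^2dx\le C\log n\ \mathbb E\frac{K'}{K'+|I_Q|}.$$
Let $x\in Q$. Given $W$, each site with $\|W(s)-x\|_\infty\le\tau_0$ belongs to $I_Q$ independently with probability at least $c$. By Chebyshev's inequality, we may replace $|I_Q|$ by the number of these sites at the cost of a constant.

Sum over the cubes $Q$ which meet a central cube. This bounds the risk by
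$$\Gamma\,\mathbb E\frac{K'}{K'+T_0}+\frac Cn.$$
Since $K'/(K'+k)=\int_0^\infty K'e^{-K't}e^{-tk}dt$, Lemma 5.3(a) allows us to replace $T_0$ by $T$. This proves the upper bound.

For the lower bound, divide a central cube $B$ into $K$ congruent slabs and let $\mathcal F$ be the span of their indicators. By the van Trees and Jensen inequalities, the Bayes risk is at least
$$\Gamma^{-1}\mu(B)\,\mathbb E\frac K{K+S_X(B)}.$$
For the best of the at most $\Gamma$ central cubes, this is at least $\Gamma^{-1}\mathbb E[K/(K+S_X(B(X')))]$. Apply Lemma 5.3(b). ∎

## Appendix A. A Rearrangement Inequality for Gaussian Fields

If $\operatorname{Cov}(Z(s),Z(t))=R(s,t)I_D$, the following is the theorem of Neeman (2014). We use his Hessian computation in martingale form, compare Eldan (2015). The only addition is that a bound on the operator norms suffices.

**Proposition A.1.** *Let $R$ and $Z$ be as in Condition 2.1, and let $f_s:\mathbb R^D\to[0,1]$ be measurable with $x_s=\mathbb Ef_s(Z(s))$. Then*
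$$\mathbb E\prod_sf_s(Z(s))\le\mathcal J(x):=\mathbb P\big(U(s)\le x_s\text{ for all }s\big).$$

*Proof.* Assume first that $R$ is non-singular and that the $f_s$ take values in a compact subinterval of $(0,1)$. Let $F$ be the distribution function of $\xi$ and $y_s=\Phi^{-1}(x_s)$, so that $\mathcal J(x)=F(y)$. Subscripts of $F$ and $\mathcal J$ denote partial derivatives. We have $F_{st}\ge0$ for $s\ne t$.

Conditioning on $\xi(s)$ shows that $F_s(y)/\varphi(y_s)$ is a function of $(y_t-R(s,t)y_s)_{t\ne s}$. Hence
$$\mathcal J_{st}=\frac{F_{st}}{\varphi(y_s)\varphi(y_t)}\quad(s\ne t),\qquad \mathcal J_{ss}=-\sum_{t\ne s}\frac{R(s,t)F_{st}}{\varphi(y_s)^2}.$$

Let $(B_s(u))_{s\in V}$, $0\le u\le1$, be a Brownian motion whose value at time 1 has the law of $Z$. Let $M_s(u)$ be the conditional expectation of $f_s(B_s(1))$ at time $u$. Then $dM_s=\langle q_s,dB_s\rangle$ for an adapted process $q_s$ with values in $\mathbb R^D$.

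Evaluate all derivatives at $M(u)$ and put $z_s=|q_s|/\varphi(y_s)$. By Itô's formula, twice the drift of $\mathcal J(M(u))$ is
$$\begin{aligned}\sum_{s,t}\mathcal J_{st}\,q_s^\top\operatorname{Cov}(Z(s),Z(t))\,q_t&\le\sum_{s\ne t}R(s,t)F_{st}(z_sz_t-z_s^2)\\&=-\frac12\sum_{s\ne t}R(s,t)F_{st}(z_s-z_t)^2\le0.\end{aligned}$$
Thus $\mathcal J(M(u))$ is a bounded supermartingale, and $\mathbb E\mathcal J(M(1))\le\mathcal J(x)$. Slepian's inequality gives $\mathcal J(x')\ge\prod_sx'_s$ for all $x'$. This proves the claim.

In general, replace $f_s$ by $\epsilon+(1-2\epsilon)f_s$. Replace $R$ by $(1-\epsilon)R+\epsilon I$ and $Z$ by $Z^\epsilon=\sqrt{1-\epsilon}\,Z+\sqrt\epsilon\,Z'$, where the $Z'(s)$ are i.i.d. standard normal. As $\epsilon\to0$, the copulas converge uniformly and $f_s(Z^\epsilon(s))\to f_s(Z(s))$ in $L^2$. ∎

## Appendix B. Details on the Examples

**Example 4.1, sufficiency.** Assume (4.1) and let $L$ be large. Deleting sites increases $\omega$. By Lemma 5.1 and the proofs of Theorems 2.4 and 2.5, it suffices to dominate the design on a subset $V'$ by an admissible matrix with $p\le C/n$.

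Choose $k_0$ with $\varrho(k_0)\le1/10$ and put $b=\lfloor L^{1/10}\rfloor$. Take blocks of side $b$ on a grid of spacing $2b$, and keep their sites whose coordinates are all divisible by $k_0$. This gives $|V'|\ge cn$.

Put $\delta=\varrho(b)\le C/\log n$. The design on $V'$ is dominated by
$$\xi=\sqrt\delta\,\xi_0+\sqrt{1-\delta}\,\tilde\xi.$$
Here $\xi_0$ is standard normal, and $\tilde\xi$ is an independent standardized Gaussian field with independent blocks and correlation $1/10$ within each block.

Let $a=\Phi(-t)\le n^{-1/2}$. Two values of $\tilde\xi$ in one block both exceed $t$ with probability at most $\Phi(-2t/\sqrt{2.2})\le a^{3/2}$. A block has $k\le n^{1/10}$ sites. By Bonferroni's inequality, its maximum exceeds $t$ with probability at least $ka/2$. Therefore $\mathbb P(\Phi(-\max\tilde\xi)>a)\le e^{-cna}$ for $a\le n^{-1/2}$, and so $\mathbb E\Phi(-\max\tilde\xi)\le C/n$.

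Finally, $p=\mathbb E\Phi(-\lambda\max\tilde\xi)$ with $\lambda^2=(1-\delta)/(1+\delta)$. For $t\le2\sqrt{\log n}$, we have $\Phi(-\lambda t)\le C\Phi(-t)$ because $\delta\log n\le C$. For larger $t$, we have $\Phi(-\lambda t)\le1/n$. Hence $p\le C/n$.

**Example 4.1, necessity.** If (4.1) fails, then $\delta=\min\{\varrho(L),1/2\}$ satisfies $\delta\log n\to\infty$ along a subsequence. The constant correlation $\delta$ obeys the decay bound. Represent $\xi$ as above, now with i.i.d. $\tilde\xi(s)$.

Fix $A>0$ and let $a=\Phi(-t)=An^{\gamma-1}$, so that $t^2\asymp\log n$. On the event $\{\xi_0\ge0\}$,
$$a^\beta\,\mathbb E[S(a)\mid\xi_0]\le a^\beta n\,\Phi\big(-t/\sqrt{1-\delta}\big)\le A^{1+\beta}e^{-\delta t^2/2}\to0.$$
By Markov's inequality and (5.2), eventually $\mathbb P(\Lambda\ge A^\beta n^{-\gamma})\ge1/4$. As $A$ is arbitrary, Theorem 2.4 shows that none of the risks is $O(n^{-\gamma})$.

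**Example 4.2.** Put
$$m_L=\sqrt{2N}\log L-\frac3{2\sqrt{2N}}\log\log L,\qquad D_L=\sqrt{\log L}\,\max\xi-m_L.$$
Under the stated covariance bound, the variables $D_L$ are tight by Theorem 1.2 of Ding, Roy and Zeitouni (2017). Choose $y_0$ with $\mathbb P(D_L\le-y_0)\le\Phi(-1)$ and $\mathbb P(D_L\le y_0)\ge\Phi(1)$.

The function $y\mapsto\Phi^{-1}(\mathbb P(D_L\le y))$ is concave by the inequality of Ehrhard (1983). As in Paouris and Valettas (2018), it follows that $\mathbb P(D_L\le-y)\le\Phi(-y/y_0)$ for $y\ge y_0$.

The variable $U_{(1)}$ has the law of $\Phi(-(m_L+D_L)/\sqrt{\log L})$. By Mills' ratio, this is at most $C(\log n/n)\exp(\sqrt{2N}(-D_L)_+)$, and it is at least $c\log n/n$ when $D_L\le y_0$. So $p\asymp\log n/n$, and $v(c\log n/n)\ge1/2$ for small $c$. The claim on $\Delta_K$ follows.

**Example 4.3.** Given the common factor of $\xi$, the count $S(a)$ is binomial. Gaussian and binomial tail bounds give, for fixed $0<x<1/\beta$,
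$$\mathbb P\big(S(n^{-x})\le n^{\beta x}\big)=n^{-I(x)+o(1)},\qquad I(x)=\frac1\rho\Big(\sqrt{(1-\rho)(1-\beta x)}-\sqrt x\Big)_+^2.$$
We have $1/n\le\Lambda\le2$. So (5.2), applied on a finite grid of values of $x$, yields $\mathbb E\Lambda=n^{-\kappa+o(1)}$ with $\kappa=\min_x\{\beta x+I(x)\}$.

Substitute $\beta x=\sin^2\theta$. Decreasing $\theta$ improves both terms when the bracket is negative, so the positive part can be dropped. Then $\kappa$ is the minimum of a quadratic form in $(\cos\theta,\sin\theta)$. This form has a negative off-diagonal entry, trace $1/(\rho\gamma)$ and determinant $(1-\rho)/\rho$. Its smaller eigenvalue is the stated value.

In the same way, $\mathbb P(\mathrm{rk}\le n^x)=n^{-(1-x)(1-\rho)/(1+\rho)+o(1)}$ for $0<x<1$. Maximizing $n^{-\gamma x}\mathbb P(\mathrm{rk}\le n^x)$ over $x$ gives the second exponent.
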